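# Unflattening by Quarter-Turns – How Four Rotations Certify Output Variance in Angle-Encoded Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parameterized quantum circuit can have a flat output landscape because its inputs barely overlap with its dynamical Lie algebra. Strobl, Mejia, Kuehn and Streit quantified this effect for product inputs on $n$ qubits. Matchgate circuits have output variance of order $1/n$ on every pure product state, whereas the off-diagonal circuit outputs zero on the computational basis. For the latter, a shared random rotation and a classical test certify mean variance of order $1/n$ on any dataset of nonzero inputs. We give an elementary, self-contained proof of these statements, including their exact constants. Quarter-turns of the gates give the variance, and a count of randomly marked sites gives the purities. Quarter-turns of the data give the certificate, since one of four explicit candidates always passes the test. No representation theory or classification of Lie algebras is needed. The argument also lowers the bound on the expected number of trials from asymptotically five to four at every size.

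*Index Terms:* Barren plateaus, dynamical Lie algebra, data encoding, Pauli orbits

## I. Introduction

A barren plateau is often diagnosed through the spread of a circuit's output over random parameters [1]. For an $n$-qubit state $\rho$, a circuit $U$ and a readout $O$, write this output as

$$f_O(U)=\operatorname{Tr}[U\rho\,U^\dagger O].$$

When the gates are generated by Pauli strings, the strings arising as their nested commutators form a set $\mathcal B_{\mathfrak g}$. The operators $\mathrm iP$ with $P\in\mathcal B_{\mathfrak g}$ are a basis of the dynamical Lie algebra (DLA) $\mathfrak g$. The input enters the variance through its $\mathfrak g$-purity

$$\mathcal P_{\mathfrak g}(\rho)=\sum_{P\in\mathcal B_{\mathfrak g}}\langle P\rangle_\rho^2 .$$

Strobl et al. [2] compute this purity for two circuit families and turn it into a preprocessing certificate for a fixed dataset. Their proof imports the variance formula of Ragone et al. [3] (cf. [4]), which is a sum over the simple ideals of $\mathfrak g$. It takes those ideals from the classification in [5] and treats $n=4$ separately. For the certificate, it derives the law of the encoding angles from Gaussian vectors, bounds the purity by induction on two coupled recursions, and applies Markov's inequality.

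Several earlier works describe Pauli dynamics combinatorially, and our variance step uses their ideas. Diaz et al. [6] introduce the commutator graph on Pauli strings and obtain matchgate variances by Weingarten calculus. West et al. [7, Prop. 7] show that Haar evolution spreads a string evenly over its component of this graph. Gargiulo et al. [8] identify the components with orbits under Clifford quarter-turns and prove that these gates generate a 3-design, extending the matchgate result of Wan et al. [9]. The orbit identity in Eq. (8) below is therefore not new. We need much less than a design theorem, and we prove the identity directly.

In this work we reprove the theorem of [2] from the Pauli relations and the invariance of Haar measure. Specifically, we (i) obtain the variance from a conserved sum of squares, with no exceptional case at $n=4$; (ii) read both purity formulas and their bounds off one set of coin flips; and (iii) derive the certificate from a pigeonhole argument on four rotations. To our knowledge, (ii) and (iii) are new in this setting, although replacing a random choice by a small sample space is a standard derandomization idea [10]. The short arguments for zero output and for weighted encodings are essentially those of [2], and we include them for completeness. Sec. II fixes the setting, Sec. III states and proves the theorem, and Sec. IV compares the two proofs.

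## II. Background

*a) Preconditioning:* A dataset consists of nonzero vectors $\boldsymbol x_1,\dots,\boldsymbol x_m\in\mathbb R^D$ with $D\ge 2n$. For $k=1,\dots,n$, let $\phi_k(\boldsymbol y)$ be the polar angle of the coordinate pair $(y_{2k-1},y_{2k})$. One rotation $Q\in SO(D)$ is applied to all inputs, and $\boldsymbol x_r$ is encoded with the angles $\boldsymbol\phi(Q\boldsymbol x_r)$. We call $Q$ *admissible* if none of these coordinate pairs vanishes, so that all angles are defined. A Haar-random $Q$ is admissible almost surely, because each $Q\boldsymbol x_r$ is uniform on a sphere of positive radius.

*b) Circuits:* The gates are $R_H(\theta)=e^{-\mathrm i\theta H/2}$, where $H$ ranges over a set of Pauli strings called generators. On an open chain, the *matchgate* family has generators $Z_k$ and $X_kX_{k+1}$, and we denote its DLA by $\mathfrak g_{\rm m}$. The *off-diagonal* family has generators $X_kX_{k+1}$ and $Y_kY_{k+1}$, with DLA $\mathfrak g_{\rm od}$.

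Let $G$ be the closed subgroup of $U(2^n)$ generated by the gates. Variances are taken over Haar-random $U\in G$. An exact 2-design for $G$ gives the same first two moments of $f_O$, so every result holds for such designs as well.

*c) Encoding and Measurement:* The angles prepare the product state $\bigotimes_k R_Y(\phi_k)|0\rangle$, with density matrix $\rho(\boldsymbol\phi)$. It satisfies

$$\langle X_k\rangle=\sin\phi_k,\qquad \langle Y_k\rangle=0,\qquad \langle Z_k\rangle=\cos\phi_k .$$

The matchgate readout is $O=Z_i$, and the off-diagonal readout is $O=X_iX_{i+1}+Y_iY_{i+1}$, at any position $i$. Table I lists the remaining notation.

**Table I. Recurring notation**

| Symbol | Meaning |
|---|---|
| $d_A(\mathfrak g)$ | Number of strings in $\mathcal B_{\mathfrak g}$ whose factors all lie in $\{I,A\}$, for $A\in\{X,Y,Z\}$ |
| $\mathbb E_{\boldsymbol\phi}$ | Mean over independent uniform angles in $[0,2\pi)$ |
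| $\mu_n$ | Uniform-angle mean $\mathbb E_{\boldsymbol\phi}[\mathcal P_{\mathfrak g_{\rm od}}(\rho(\boldsymbol\phi))]$ |
| $\hat{\mathcal P}(Q)$ | Dataset mean $\frac1m\sum_r\mathcal P_{\mathfrak g_{\rm od}}(\rho(\boldsymbol\phi(Q\boldsymbol x_r)))$ |
| $\propto$ | Equality up to a phase |

## III. Results

The following statement collects the guarantees of [2].

**Theorem.** *Let $n\ge3$.*

*(A) For the matchgate family and every pure product state,*

$$\mathcal P_{\mathfrak g_{\rm m}}=n-1+\prod_{k=1}^n\langle Z_k\rangle^2,\qquad \operatorname{Var}[f_O]=\frac{\mathcal P_{\mathfrak g_{\rm m}}}{n(2n-1)}=\Theta(1/n).\tag{1}$$

*(B) Every product of $A$-eigenstates has purity $d_A(\mathfrak g)$. If $d_Z(\mathfrak g)=0$, every readout in $\mathrm i\mathfrak g$ has zero output on computational-basis inputs, at all depths and parameters. This persists when angles in $\{0,\pi\}$ are re-uploaded. Moreover, $d_Z(\mathfrak g_{\rm m})=n$, $d_Z(\mathfrak g_{\rm od})=0$ and $d_X(\mathfrak g_{\rm od})=n-1$.*

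*(C) For the off-diagonal family and the input $\rho(\boldsymbol\phi)$,*

$$\mathcal P_{\mathfrak g_{\rm od}}=\sum_{\substack{j<k\\ k-j\text{ odd}}}\sin^2\phi_j\,\sin^2\phi_k\prod_{j<l<k}\cos^2\phi_l\;\le\; n-1,\tag{2}$$

$$\operatorname{Var}[f_O]=\frac{2\,\mathcal P_{\mathfrak g_{\rm od}}}{n(n-1)}.\tag{3}$$

*Independent uniform angles give mean variance $\Theta(1/n)$, with*

$$\mu_n=\sum_{\substack{1\le d<n\\ d\text{ odd}}}(n-d)\,2^{-d-1}=\frac n3-\frac59+\mathcal O(2^{-n}).\tag{4}$$

*(D) Fix any dataset as in Sec. II, and accept $Q$ when $\hat{\mathcal P}(Q)\ge\mu_n/2$. For Haar-random $Q\in SO(D)$, we have $\mathbb E_Q[\hat{\mathcal P}(Q)]=\mu_n$ and*

$$\Pr[Q\text{ is accepted}]\ge\tfrac14 .\tag{5}$$

*For every accepted $Q$, the off-diagonal output variance averaged over the dataset lies in $[\frac1{4n},\frac2n]$.*

*(E) Let the integer weights $\boldsymbol w$ be dissociated, meaning that $\boldsymbol\epsilon\cdot\boldsymbol w\neq0$ for all nonzero $\boldsymbol\epsilon\in\{-1,0,1\}^n$. For $x$ uniform in $[0,2\pi)$,*

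$$\mathbb E_x[\mathcal P_{\mathfrak g}(\rho(\boldsymbol wx))]=\mathbb E_{\boldsymbol\phi}[\mathcal P_{\mathfrak g}(\rho(\boldsymbol\phi))].\tag{6}$$

*This covers $w_k=2^{k-1}$ and $w_k=3^{k-1}$.*

In [2], the right side of (5) is $(\mu_n/2)/(n-1-\mu_n/2)$, which is at most $1/5$ by (11) below. We first prove the variance formulas, then evaluate the purities, and then treat the acceptance test.

*a) Variance Formula:* A gate $R_H(\theta)$ fixes every string that commutes with $H$. If $P$ anticommutes with $H$, then $\mathrm iHP$ is another string up to sign, and

$$R_H(\theta)^\dagger\,P\,R_H(\theta)=\cos\theta\;P+\sin\theta\;\mathrm iHP .\tag{7}$$

Since $\mathrm iH(\mathrm iHP)=-P$, the gate rotates the plane spanned by $P$ and $\mathrm iHP$. The quarter-turn $\theta=\pi/2$ exchanges these two strings up to sign. Ignoring signs, the quarter-turns of the generators thus partition the strings into *orbits*. Because $\mathrm iHP=\frac{\mathrm i}{2}[H,P]$, the set $\mathcal B_{\mathfrak g}$ is the union of the orbits that contain a generator.

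For every orbit $S$ and every $P\in S$,

$$\mathbb E_U[f_P^2]=\frac1{|S|}\sum_{P'\in S}\langle P'\rangle_\rho^2 .\tag{8}$$

To see this, note that appending a gate $V$ gives $f_P(VU)=f_{V^\dagger PV}(U)$. By (7), this rotates the vector $(f_P)_{P\in S}$. Hence $\sum_{P\in S}f_P(U)^2$ is constant on $G$ and equals its value at $U=I$. Also, $VU$ is Haar-distributed whenever $U$ is. Taking $V$ to be a quarter-turn shows that all $|S|$ terms of the sum have the same mean, which proves (8).

The half-turn $V=R_H(\pi)$ negates $f_P$ if $P$ anticommutes with $H$ and fixes it otherwise. The same invariance therefore gives

$$\mathbb E_U[f_P]=0,\qquad \mathbb E_U[f_Pf_{P'}]=0\tag{9}$$

whenever some generator anticommutes with $P$ and commutes with $P'$. For the first identity alone, take $P'=I$.

*b) Pauli Bases:* To find the orbits, we use the standard Jordan–Wigner operators [11]

$$a_k=Z_1\cdots Z_{k-1}X_k,\qquad b_k=Z_1\cdots Z_{k-1}Y_k .$$

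They square to $I$ and anticommute pairwise. Multiplying two of them gives $a_kb_k\propto Z_k$ and, for $j<k$ with $W=\prod_{j<l<k}Z_l$,

$$b_ja_k\propto X_jWX_k,\quad b_jb_k\propto X_jWY_k,\quad a_ja_k\propto Y_jWX_k,\quad a_jb_k\propto Y_jWY_k .\tag{10}$$

Each generator is such a product, so we draw it as an edge between its two factors. The matchgate generators form the single path

$$a_1 - b_1 - a_2 - b_2 - \cdots - a_n - b_n .$$

The off-diagonal generators form two disjoint paths with $n$ vertices each,

$$a_1 - b_2 - a_3 - b_4 - \cdots\qquad\text{and}\qquad b_1 - a_2 - b_3 - a_4 - \cdots .$$

An edge anticommutes with a product of two vertices exactly when they share one vertex. Its quarter-turn then slides the shared vertex along the edge. Any pair of vertices on a path can be slid to the first two positions. Thus the orbit of an edge consists of all pairs of vertices on its path.

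For matchgates, $\mathcal B_{\mathfrak g_{\rm m}}$ is therefore one orbit of size $\binom{2n}2=n(2n-1)$. The readout $Z_i$ anticommutes with an adjacent $XX$ generator, so its mean is zero by (9). Eq. (8) now gives the variance in (1).

For the off-diagonal family, $\mathcal B_{\mathfrak g_{\rm od}}$ consists of two orbits of size $\binom n2$. One contains $X_iX_{i+1}$ and the other contains $Y_iY_{i+1}$. Since $n\ge3$, each of these two edges has a neighboring edge on its own path. That neighbor anticommutes with it and commutes with the other readout term. By (9), the two terms have zero mean and are uncorrelated. Adding (8) for the two orbits gives $\operatorname{Var}[f_O]=\mathcal P_{\mathfrak g_{\rm od}}/\binom n2$, which is (3).

*c) Floored Regime:* For a pure product state, put

$$s_k=\langle X_k\rangle^2+\langle Y_k\rangle^2,\qquad t_k=\langle Z_k\rangle^2=1-s_k .$$

Mark each site $k$ independently with probability $s_k$. Call $j<k$ a *gap* if both sites are marked and no site between them is. This event has probability

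$$p_{jk}=s_js_k\prod_{j<l<k}t_l ,$$

which is also the sum of the squared expectations of the four strings in (10).

The matchgate purity $\sum_kt_k+\sum_{j<k}p_{jk}$ is therefore the expected number of unmarked sites plus gaps. With $M\ge1$ marks, this number is $(n-M)+(M-1)=n-1$. With no marks it is $n$, and that case has probability $\prod_kt_k$. This proves (A).

*d) Floor Criterion:* In a product of $A$-eigenstates, a string has expectation $\pm1$ if all its factors lie in $\{I,A\}$, and expectation $0$ otherwise. The purity is thus $d_A(\mathfrak g)$.

By (7), every gate preserves the span of $\mathcal B_{\mathfrak g}$. So do the encoding gates $R_Y(0)=I$ and $R_Y(\pi)=-\mathrm iY$, which only change signs of strings. The evolved readout therefore stays in this span. If $d_Z(\mathfrak g)=0$, the whole span has zero expectation on the computational basis.

Among products of two vertices, the only $Z$-diagonal ones are the $n$ products $a_kb_k$. None belongs to $\mathcal B_{\mathfrak g_{\rm od}}$, since $a_k$ and $b_k$ lie on different paths. The only $X$-diagonal ones are the $n-1$ generators $X_kX_{k+1}$. This proves (B).

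*e) Floor-Free Polynomial Regime:* For $\rho(\boldsymbol\phi)$ we have $s_k=\sin^2\phi_k$ and $\langle Y_k\rangle=0$, so only $b_ja_k$ contributes in (10). Its factors lie on the same off-diagonal path exactly when $k-j$ is odd. This gives the sum in (2) and identifies it as the expected number of gaps of odd length. There are never more than $n-1$ gaps, which is the bound in (2). Equality holds exactly when every $s_k=1$.

For independent uniform angles, $\mathbb E_{\boldsymbol\phi}[p_{j,j+d}]=2^{-d-1}$, and there are $n-d$ choices of $j$. This gives the sum in (4). Its asymptotic form follows from $\sum_{d\text{ odd}}2^{-d-1}=\frac13$ and $\sum_{d\text{ odd}}d\,2^{-d-1}=\frac59$, with a tail of size at most $2^{-n}$. Keeping only $d=1$ for a lower bound and using $n-d\le n-1$ for an upper bound yields

$$\frac{n-1}4\le\mu_n\le\frac{n-1}3 .\tag{11}$$

Together with (3), this proves (C).

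*f) Acceptance Test:* Let $J_1\in SO(D)$ rotate each odd-numbered encoding plane by $\pi/2$ and fix all other coordinates. Let $J_2$ do the same for the even-numbered planes, and put $\mathcal J=\{I,J_1,J_2,J_1J_2\}$. For every admissible $Q$,

$$\max_{J\in\mathcal J}\hat{\mathcal P}(JQ)\;\ge\;\frac{n-1}4\;>\;\frac{\mu_n}2 .\tag{12}$$

Indeed, a quarter-turn of plane $k$ adds $\pi/2$ to $\phi_k$ and so exchanges $s_k$ with $t_k$. Neighboring sites have opposite parity. Over the four rotations, the term $s_ks_{k+1}$ of (2) therefore sums to

$$(s_k+t_k)(s_{k+1}+t_{k+1})=1$$

for every input. There are $n-1$ such terms, and all other terms are nonnegative. Averaging over the dataset gives $\sum_{J\in\mathcal J}\hat{\mathcal P}(JQ)\ge n-1$. This proves the first inequality in (12), and the second follows from (11).

At least one of the four rotations $JQ$ is thus accepted. If $Q$ is Haar-random, all four have the same distribution, so the union bound gives $1\le4\Pr[Q\text{ is accepted}]$. This is (5), and independent sampling needs at most four trials on average. An accepted rotation has $\frac{n-1}8\le\hat{\mathcal P}(Q)\le n-1$ by (11) and (2). Eq. (3) converts this into the variance interval $[\frac1{4n},\frac2n]$.

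For the mean of $\hat{\mathcal P}$, follow $Q$ by independent uniform rotations of the $n$ planes. The combined rotation is still Haar-distributed, and each input now has independent uniform angles. Hence $\mathbb E_Q[\hat{\mathcal P}(Q)]=\mu_n$, which completes (D).

*g) Weighted Scalar Encodings:* A squared string expectation in $\rho(\boldsymbol\phi)$ has one factor per site, equal to $0$, $1$, $\sin^2\phi_k$ or $\cos^2\phi_k$. The purity is therefore a linear combination of the functions $e^{2\mathrm i\boldsymbol\epsilon\cdot\boldsymbol\phi}$ with $\boldsymbol\epsilon\in\{-1,0,1\}^n$. For dissociated weights, both averages in (6) keep only the term $\boldsymbol\epsilon=0$. Binary and ternary weights are dissociated because each weight exceeds the sum of the smaller ones. This proves (E) and the theorem. ∎

## IV. Conclusion

Both the variance formula and the certificate follow from a sum whose terms are permuted by quarter-turns. For the circuit, the sum is the conserved purity of an orbit. For the data, it runs over four rotations and is at least $n-1$. Table II shows what these arguments replace.

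**Table II. Ingredients of the two proofs**

| Step | Ref. [2] | This work |
|---|---|---|
| Variance | General formula over simple ideals [3] | Conserved sum with terms of equal mean |
| Algebra structure | Cited bases and ideals [3], [5], with $n=4$ separate | Pairs of vertices on a path |
| Matchgate purity | Telescoping sum | $M\ge1$ marks leave $M-1$ gaps |
| Off-diagonal maximum | Induction on two recursions | At most $n-1$ gaps |
| Acceptance probability | Gaussian angle law, purity maximum, Markov's inequality | Pigeonhole on four rotations |
| Bound on expected trials | $2(n-1)/\mu_n-1\ge5$ | $4$ |

Eq. (12) also makes rejection sampling optional. From any admissible $Q$, testing the four candidates $JQ$ finds an accepted rotation with certainty, and the best of them has mean variance at least $1/(2n)$. If no raw coordinate pair vanishes, one may take $Q=I$. The preprocessing is then deterministic and only swaps coordinates and changes signs. Since the proof of (12) uses only the terms $s_ks_{k+1}$, comparing their sums finds such a candidate in $\mathcal O(mn)$ arithmetic operations.

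The scope of the guarantee is the same as in [2]. The variance statements assume Haar or exact 2-design sampling, and they concern individual outputs rather than gradients of a supervised loss. The numerical findings of [2] on training and its discussion of exponentially large algebras lie outside the theorem and are not addressed here.
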